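# The Sharp Rank Threshold of Low-Rank Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

*Low-Rank Adaptation* (LoRA) fine-tunes a frozen network by adding a low-rank matrix to each weight matrix. Zeng and Lee proved that rank $D/\lfloor L/\bar L\rfloor$ lets a ReLU network of width $D$ and depth $L$ reproduce a target of width $D$ and depth $\bar L$. We determine the true threshold up to a factor $1-\sqrt{2/D}$ and rounding. It is $D/M_*$, where $M_*$ is the largest element of
$$\mathbb M=\{1,\tfrac32,\tfrac53,\tfrac74,\dots\}\cup[2,\infty)$$
that does not exceed $L/\bar L$. Our construction lowers the earlier rank by a factor of up to two and needs only non-singular weights. The matching lower bound holds for every frozen model and every choice of adapters and biases. We also show that a wider frozen model can go below this threshold by an unbounded factor.

## 1 Introduction

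LoRA (Hu et al., 2022) is a standard way to specialize a large pre-trained model, and its main hyperparameter is the rank of the adapters. Zeng and Lee (2024) gave the first account of how much rank suffices for fully connected ReLU networks (FNNs). They assign $\lfloor L/\bar L\rfloor$ frozen layers to each target layer, make these layers act linearly, and spread a correction of rank $D$ across them.

This leaves three questions. Can the layers lost to rounding be used? Could an adapted model that uses its ReLUs differently get by with much less rank, given that counting parameters only suggests a lower bound near $D\bar L/(2L)$? Does it help if the frozen model is wider than the target?

**Our Contributions.** We answer all three questions for exact representation.

**Theorem 1 (Informal).** *At equal width $D$, rank $\lceil D/M_*\rceil$ adapts any non-singular frozen FNN to any non-singular target. No frozen FNN can be adapted to all such targets with rank below $(D-\sqrt{2D})/M_*$.*

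The formal statements are Theorems 3 and 4. The effective depth ratio $M_*$ equals $L/\bar L$ from $2$ onward, but takes only discrete values below $2$. Table 1 gives examples. When $\bar L$ divides $L$, our upper bound equals the earlier one, and the new information is its near-optimality.

| $(\bar L,L)$ | Sufficient (Zeng and Lee) | Sufficient (Theorem 3) | Necessary (Theorem 4) |
|---|---|---|---|
| (3, 4) | 1024 | 1024 | 979 |
| (2, 3) | 1024 | 683 | 653 |
| (12, 23) | 1024 | 535 | 511 |
| (12, 35) | 512 | 352 | 336 |
| (12, 96) | 128 | 128 | 123 |

*Table 1: LoRA-ranks for $D=1024$.*

**Theorem 2 (Informal).** *Let the target have width $\bar D$, let $L=M\bar L$ for an integer $M$, and let $k$ divide $\bar L$. A random frozen FNN of width $\bar D(4\bar D)^{k-1}$ can be adapted to every target with rank $\lceil \bar D/(k(M-1)+1)\rceil$.*

The formal statement is Theorem 6. The earlier guarantee is $\lceil\bar D/M\rceil$ at every frozen width.

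### 1.1 Related Works

**Expressive Power of Adaptation Methods.** The closest results are Theorem 3, Corollary 4 and Appendix H of Zeng and Lee (2024). To our knowledge their FNN threshold has not been improved since. They prove optimality for linear models only. Their Theorem 3 also gives smaller ranks when the frozen model is already close to the target, whereas we study the rank needed to reach all targets.

Like them, we use the device of Giannou et al. (2023) of making ReLUs linear through large biases. Giannou et al. also program frozen random layers through per-neuron scales. Section 4 combines that idea with neuron duplication (Chen et al., 2016).

More recently, Chen et al. (2026) determined the depth needed to represent one dense layer by scalar-plus-low-rank layers, and Conangla Planes (2026) proved rank–error bounds for attention. These results do not give the threshold for multi-layer ReLU targets.

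**Identifiability of ReLU Networks.** Recovering neurons and their order from the boundaries of linear regions is an idea of Rolnick and Kording (2020) and Phuong and Lampert (2020); see also Grillo and Montúfar (2026). We need a version in which the competing network is deeper and possibly degenerate, and we prove it directly. The dimension count that follows it is in the spirit of Valiant's (1977) proof that generic matrices are rigid.

### 1.2 Notations

We write $[D]=\{1,\dots,D\}$, $e_j$ for the standard basis vectors, and $\mathbf 1$ for the all-ones vector. For $S,T\subseteq[D]$, the symbols $v_S$ and $H_{ST}$ denote a subvector and a submatrix. The matrix $I_S$ is the $D\times D$ coordinate projection onto $S$.

For $\lambda>0$, let $\mathcal G(S,\lambda)$ be the set of non-singular matrices that are block diagonal with respect to $(S,S^c)$ and whose $S^c$ block is $\lambda I$. We call the $S$ block the *free block*.

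## 2 Warm up: Linear Models with a Free Block

The first lemma says that ranks add along a product. It is the exact case of Lemma 1 of Zeng and Lee, without their condition on truncated SVDs. It is not new: see Dieudonné (1955) for invertible matrices and Chen et al. (2026) for the adaptation setting.

**Lemma 1.** *Let $W_1,\dots,W_m$ be non-singular and $\operatorname{rank}(A-W_m\cdots W_1)\le R_1+\dots+R_m$. Then $A=(W_m+\Delta W_m)\cdots(W_1+\Delta W_1)$ for some $\Delta W_l$ of rank at most $R_l$.*

A layer that applies the target's ReLUs only on $S^c$ may store the other coordinates in any basis. Each such coordinate saves one unit of rank.

**Lemma 2.** *Let $H\in\mathbb R^{D\times D}$ be non-singular and $S\subseteq[D]$. For all but finitely many $\lambda>0$, some $\Gamma\in\mathcal G(S,\lambda)$ satisfies $\operatorname{rank}(\Gamma-H)\le D-|S|$.*

The next lemma is the main tool of the construction. It shows that this saving can be added to a second one, paid for by unused rank in the preceding layer.

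**Lemma 3.** *Let $A,B\in\mathbb R^{D\times D}$ be non-singular, $S\subseteq[D]$, and let $t,c\ge0$ be integers with $t+c\le|S|$. There exist a permutation matrix $\Pi$, a set $T$ of size $t$, a number $\mu>0$, and matrices $P\in\mathcal G(T,\mu)$, $K\in\mathcal G(S,1)$ such that*
$$\operatorname{rank}(K-I)\le c,\qquad \operatorname{rank}(P\Pi A-BK)\le D-t-c.$$

All three lemmas are proved in Appendix A.

## 3 The Rank Threshold for FNNs

### 3.1 Problem Setting

We use the setting of Zeng and Lee. The input space $\mathcal X\subset\mathbb R^D$ is bounded, all weight matrices are $D\times D$, and $L\ge\bar L$. The target is $\bar f(x)=h_{\bar L}$, where
$$h_0=x,\qquad h_i=\mathrm{ReLU}(\bar W_ih_{i-1}+\bar b_i).$$
The frozen model has weights $W_1,\dots,W_L$. The adapted model $f$ is the depth-$L$ FNN with weights $W_l+\Delta W_l$ and freely chosen biases $\hat b_l$. Its LoRA-rank is $\max_l\operatorname{rank}\Delta W_l$. A model is *non-singular* if all its weight matrices are.

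Explicitly, the effective depth ratio is
$$M_*=\begin{cases}L/\bar L,& L\ge2\bar L,\\[2pt] 2-1/n\ \text{ with } n=\lfloor \bar L/(2\bar L-L)\rfloor,& \bar L\le L<2\bar L.\end{cases}$$

### 3.2 Sufficient Rank

The construction splits the ReLUs of one target layer between two frozen layers.

**Example 1.** Let $\bar L=2$, $L=3$ and $D=3r$. Any partition of the frozen layers gives some target layer a single frozen layer, so the earlier guarantee is rank $3r$. Instead, let frozen layer 1 apply $2r$ of the first-layer ReLUs, at a cost of rank $2r$. Frozen layer 2 applies the other $r$, at a cost of rank $r$. It spends a further $r$ to lower the cost of frozen layer 3 from $3r$ to $2r$. Thus rank $2r$ is enough.

**Theorem 3.** *Let the frozen and target models be non-singular, and let $R\in[D]$ satisfy $R\ge D/M_*$. Then there are adapters of rank at most $R$ and biases such that $f=\bar f$ on $\mathcal X$.*

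The proof is in Appendix B. The hypothesis holds almost surely for weights drawn from a density. A singular target is a uniform limit on $\mathcal X$ of non-singular ones, so the same rank approximates it to any accuracy.

### 3.3 Necessary Rank

**Theorem 4.** *Let $D\ge7$, and let $\mathcal X$ have nonempty interior. There is a nonempty open set $\mathcal U$ of parameters of depth-$\bar L$ targets with the following property. For every frozen model and Lebesgue-almost every target in $\mathcal U$, any adapted model with $f=\bar f$ on $\mathcal X$ satisfies*
$$\sum_{l=1}^L\operatorname{rank}\Delta W_l\ge\bar L\,(D-\sqrt{2D}),\qquad \max_l\operatorname{rank}\Delta W_l\ge\frac{D-\sqrt{2D}}{M_*}.$$

*Proof Sketch.* A width-$D$ network has an invertible Jacobian only where all its neurons are active, so $f$ and $\bar f$ share this region. Its facets show that each target neuron has a rescaled copy in $f$. Its faces of codimension two show that the copies occur in layer order. A dimension count then shows that any $m$ consecutive target layers consume total rank at least $m(D-\sqrt{2D})$. The discrete part of $\mathbb M$ arises because rank cannot be passed across a target layer whose copies all lie in one frozen layer. ∎

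The full proof is in Appendix C. Some restriction to a set $\mathcal U$ is unavoidable: an open set of targets is affine on $\mathcal X$, and total rank $D$ suffices for those.

**Corollary 5.** *Under the hypotheses of Theorem 4, fix any non-singular frozen model. The least LoRA-rank $R^*$ that adapts it to every non-singular depth-$\bar L$ target satisfies*
$$\left\lceil\frac{D-\sqrt{2D}}{M_*}\right\rceil\le R^*\le\left\lceil\frac D{M_*}\right\rceil .$$

The two sides differ by at most one when $L/\bar L\ge\sqrt{2D}$.

Zeng and Lee noted that their adapters use about $2D^2\bar L$ parameters, twice as many as the target. A unit of rank costs $2D$ parameters in the usual LoRA factorization. Theorem 4 therefore shows that this factor of two is asymptotically necessary, even when ranks may vary across layers.

## 4 Wider Frozen Models

### 4.1 Problem Setting

Now the target has width $\bar D\le D$, and $\mathcal X\subset\mathbb R^{\bar D}$ is bounded. Let $J\in\mathbb R^{D\times\bar D}$ be the matrix that pads a vector with zeros. As in Appendix H of Zeng and Lee, exact representation means $f(Jx)=J\bar f(x)$ on $\mathcal X$.

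### 4.2 Main Result on Wider Models

**Theorem 6.** *(a) Let $k\in[\bar L]$, $g=\lceil\bar L/k\rceil$ and $D\ge\bar D(4\bar D)^{k-1}$. Let the frozen weights have i.i.d. centered Gaussian entries. With probability at least $1-\bar L\bar De^{-\bar D/2}$, the frozen model can be adapted exactly to every target, singular or not, with LoRA-rank at most*
$$\left\lceil\frac{\bar D}{1+\lfloor (L-\bar L)/g\rfloor}\right\rceil .$$
*(b) Fix any frozen model of any width. Almost every target whose preactivations are all positive at some interior point of $\mathcal X$ requires LoRA-rank at least $\bar D/L$.*

*Proof Sketch.* The adapters write many rescaled copies of each target neuron. The scales are chosen so that the next $k-1$ frozen layers compute the next $k-1$ target layers with no adapters. ∎

The full proof is in Appendix D. Taking $k=1$ recovers the earlier bound. Taking $k=\bar L$ gives rank $\lceil\bar D/(L-\bar L+1)\rceil$, at the price of a width exponential in $\bar L$. Up to rounding, this matches (b) as $L/\bar L\to\infty$ and is about $\bar L$ times below the equal-width threshold.

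## 5 Conclusions

At equal width, the LoRA-rank needed for exact representation is $D/M_*$ up to a lower-order term, and extra frozen width can reduce it by an unbounded factor. Our lower bounds concern exact representation only, and we do not treat Transformers. The size of the second-order term and the optimal rank at intermediate widths remain open.

# Appendix

## A Proofs for Linear Models

### A.1 Proof of Lemma 1

We first show that if $E=H-I$ has rank $r$, then $H$ is a product of $r$ matrices of the form $I+(\text{rank}\le1)$. By induction, it suffices to split off one such factor while lowering the rank. Let $r\ge1$.

**When $H$ is singular.** Take $u\ne0$ with $Hu=0$, so that $Eu=-u$. Choose $v$ in the row space of $E$ with $v^\top u=1$. Then $H=(H+uv^\top)(I-uv^\top)$. The matrix $E+uv^\top$ vanishes on $\ker E\oplus\mathbb Ru$, so its rank is at most $r-1$.

**When $H$ is non-singular.** Take $x$ with $Ex\ne0$. Then $EHx=HEx\ne0$, so some $v$ in the row space of $E$ has $v^\top x=1$ and $v^\top Hx\ne0$. The matrix $K=I+Exv^\top$ has determinant $v^\top Hx\neq0$, and it agrees with $H$ on $\ker E\oplus\mathbb Rx$. Hence $H=(HK^{-1})K$ with $\operatorname{rank}(HK^{-1}-I)\le r-1$.

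**Constructing the adapters.** Put $\Phi_l=W_l\cdots W_1$ and $\Phi_0=I$. Grouping the factors of $H=\Phi_m^{-1}A$ gives $H=K_m\cdots K_1$ with $\operatorname{rank}(K_l-I)\le R_l$. Set $\Delta W_l=\Phi_l(K_l-I)\Phi_{l-1}^{-1}$. Then $W_l+\Delta W_l=\Phi_lK_l\Phi_{l-1}^{-1}$, and the product telescopes to $A$. ∎

### A.2 Proof of Lemma 2

Let $T=S^c$. The polynomials $\det(H_{TT}-\lambda I)$ and $\det(H-\lambda I_T)$ are nonzero, the second because $H$ is non-singular. For $\lambda$ outside their roots, take the free block
$$G=H_{SS}-H_{ST}(H_{TT}-\lambda I)^{-1}H_{TS}.$$
It is non-singular, since $\det(H-\lambda I_T)=\det(H_{TT}-\lambda I)\det G$. In $\Gamma-H$, the $TT$ block is invertible and its Schur complement is zero. So $\operatorname{rank}(\Gamma-H)=|T|$. ∎

### A.3 Proof of Lemma 3

**Choosing $\Pi$ and $T$.** Put $X=AI_SB^{-1}$ and $Y=BI_SA^{-1}$. Since $XY$ is similar to $I_S$, its principal $t\times t$ minors sum to $\binom{|S|}{t}$. By Cauchy–Binet,
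$$\sum_{|T'|=|T|=t}\det X_{T'T}\,\det Y_{TT'}=\binom{|S|}{t}\ne0.$$
Pick a nonzero term and a permutation $\Pi$ taking $T'$ to $T$. Replace $A$ by $\Pi A$. Now $X_{TT}$ and $Y_{TT}$ are both non-singular.

**Choosing $\mu$.** Consider the following system $\Sigma(A,B,\mu)$ of $2D$ linear equations in $(v,w)\in\mathbb R^{2D}$:
$$(\mu Av-Bv)_{T^c}=0,\quad (Aw)_T=0,\quad(\mu B^{-1}Aw-w)_{S^c}=0,\quad(v+w)_S=0.$$
At $\mu=0$, the vector $y=Bv$ is supported on $T$, and $w=-I_SB^{-1}y$. The second equation then reads $X_{TT}y_T=0$, so $v=w=0$. The determinant of the system is therefore a nonzero polynomial in $\mu$. The same holds with $A$ and $B$ exchanged, using $Y_{TT}$.

Fix $\mu>0$ such that $\Sigma(A,B,\mu)$ and $\Sigma(B,A,1/\mu)$ have only the zero solution, and such that Lemma 2 applies to $BA^{-1}$, $T$ and $\mu$. That lemma gives $P\in\mathcal G(T,\mu)$ and a $t$-dimensional space $\mathcal V\subseteq\ker(PA-B)$. Every $v\in\mathcal V$ satisfies the first equation.

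The second and third equations impose $t+D-|S|\le D-c$ conditions on $w$. Let $\mathcal W$ be a $c$-dimensional space of solutions, and write $w'=\mu B^{-1}Aw$ for $w\in\mathcal W$.

**Choosing $K$.** For $(v,w)\in\mathcal V\times\mathcal W$, the pair $(v,w)$ satisfies the first three equations of $\Sigma(A,B,\mu)$. The pair $(v,w')$ satisfies the first three of $\Sigma(B,A,1/\mu)$. Hence both maps
$$(v,w)\mapsto(v+w)_S,\qquad (v,w)\mapsto(v+w')_S$$
are injective on $\mathcal V\times\mathcal W$. In particular, $\mathcal V\cap\mathcal W=0$.

It also follows that the subspaces $\{w_S\}$ and $\{w'_S\}$ of $\mathbb R^S$ have dimension $c$ and meet $\{v_S\}$ trivially. Two subspaces of equal dimension have a common complement. Applying this in the quotient by $\{v_S\}$ gives a common complement $\mathcal C\supseteq\{v_S\}$.

Let the free block of $K\in\mathcal G(S,1)$ fix $\mathcal C$ pointwise and send each $w_S$ to $w'_S$. This block is non-singular, and $\operatorname{rank}(K-I)\le c$. We have $Kv=v$ on $\mathcal V$. By the third equation, $Kw=w'$ on $\mathcal W$.

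Consequently $(PA-BK)v=0$ on $\mathcal V$. On $\mathcal W$, the equation $(Aw)_T=0$ gives $PAw=\mu Aw=BKw$. So $\ker(PA-BK)$ has dimension at least $t+c$. ∎

## B Proof of the Upper Bound

**Lemma 4.** *The conclusion of Theorem 3 holds for non-singular models and $R\in[D]$ whenever $L\ge2\bar L-1$ and $RL\ge D\bar L$.*

*Proof.* We choose a schedule, then the matrices, and finally the biases.

**Schedule.** Put $l_0=-1$ and $l_{\bar L}=L$. For $1\le i<\bar L$, put
$$l_i=\begin{cases}\lfloor iD/R\rfloor,&2R\le D,\\ 2i-1,&2R>D.\end{cases}$$
In both cases $m_i:=l_i-l_{i-1}-1\ge1$. *Block $i$* consists of the $m_i$ frozen layers $l_{i-1}+2,\dots,l_i$, and $F_i$ is the product of their weights. For $i<\bar L$, layer $l_i+1$ is the *finishing layer* of block $i$.

Define
$$\sigma_i=iD-l_iR,\qquad s_i=\max(\sigma_i,0),\qquad c_i=R-s_i.$$
Here $s_i$ is the number of ReLUs postponed to the finishing layer, and $c_i$ is the rank left over there. We have $c_0=0$ and $s_{\bar L}=0$. Moreover,
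$$s_i\le\min(R,D-R)\qquad(1\le i<\bar L).\tag{1}$$
Indeed, $0\le\sigma_i<R\le D-R$ in the first case. In the second, $\sigma_i=R-i(2R-D)\le D-R<R$.

We also have
$$m_iR\ge D-s_i-c_{i-1}\qquad(1\le i\le\bar L).\tag{2}$$
If $\sigma_{i-1}\ge0$, this follows from the identity $m_iR=D-\sigma_i-(R-\sigma_{i-1})$. Otherwise $2R>D$ and $c_{i-1}=R$, and it follows from $m_i\ge1$.

**Weight Matrix Alignment.** Put $Q_0=P_{\bar L}=I$. For $1\le i<\bar L$ we construct a set $T_i$ of size $s_i$, its complement $S_i$, and matrices $P_i\in\mathcal G(T_i,\mu_i)$ and $Q_i\in\mathcal G(S_i,\lambda_i)$ such that
$$\operatorname{rank}(P_i\bar W_i-F_iQ_{i-1})\le D-s_i-c_{i-1}\qquad(1\le i\le\bar L),\tag{3}$$
$$\operatorname{rank}(Q_i-W_{l_i+1}P_i)\le R\qquad(1\le i<\bar L).\tag{4}$$
Along the way we may permute hidden neurons of the target, which leaves $\bar f$ unchanged.

If $\bar L=1$, there is nothing to construct. Otherwise, take any $T_1$ of size $s_1$. Lemma 2 applied to $F_1\bar W_1^{-1}$ gives $P_1$ satisfying (3).

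Suppose $P_i$ has been chosen, with $i<\bar L$. For all but finitely many $\lambda_i>0$, Lemma 2 gives $Q^0\in\mathcal G(S_i,\lambda_i)$ with $\operatorname{rank}(Q^0-W_{l_i+1}P_i)\le s_i$. Any $Q_i$ with $\operatorname{rank}(Q_i-Q^0)\le c_i$ then satisfies (4).

*When $i+1<\bar L$.* By (1), $s_{i+1}+c_i\le D-s_i=|S_i|$. Apply Lemma 3 with
$$A=\bar W_{i+1},\quad B=F_{i+1}Q^0,\quad S=S_i,\quad t=s_{i+1},\quad c=c_i.$$
Relabel target layer $i+1$ by $\Pi$, which affects no earlier condition. Take $Q_i=Q^0K$, $P_{i+1}=P$ and $T_{i+1}=T$. This gives (3) for $i+1$.

*When $i+1=\bar L$.* Choose $\lambda_i$ so that Lemma 2 also gives $Q^1\in\mathcal G(S_i,\lambda_i)$ with $\operatorname{rank}(Q^1-F_{\bar L}^{-1}\bar W_{\bar L})\le s_i$. Apply Lemma 1 to the free block of $(Q^0)^{-1}Q^1$, with two identity matrices as frozen weights. This gives $Q^1=Q^0KK'$, where $K,K'\in\mathcal G(S_i,1)$ and
$$\operatorname{rank}(K-I)\le c_i,\qquad\operatorname{rank}(K'-I)\le|S_i|-c_i.$$
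Take $Q_i=Q^0K$. Then $\operatorname{rank}(\bar W_{\bar L}-F_{\bar L}Q_i)\le s_i+|S_i|-c_i=D-c_i$, which is (3).

By (2), (3) and Lemma 1, adapters of rank at most $R$ turn the product of block $i$ into $P_i\bar W_iQ_{i-1}^{-1}$. By (4), an adapter of rank at most $R$ turns the finishing weight into $Q_iP_i^{-1}$.

**Biases.** Suppose block $i$ receives $Q_{i-1}h_{i-1}$ plus a constant, as block 1 does. All signals are bounded on $\mathcal X$, so large biases keep every ReLU active in the first $m_i-1$ layers of the block. Put $y=\bar W_ih_{i-1}+\bar b_i$. We can choose the last bias of the block so that its preactivation is $P_iy+\beta$, for any constant $\beta$.

If $i=\bar L$, take $\beta=0$. The output is then $\bar f(x)$.

If $i<\bar L$, take $\beta$ zero on $S_i$ and large on $T_i$. The output is $P_iy'+\beta$, where $y'$ is $y$ with ReLU applied on $S_i$ only. Give the finishing layer the preactivation $Q_iy'+\beta'$, with $\beta'$ zero on $T_i$ and large on $S_i$. Its output is $Q_ih_i+\beta'$, which continues the induction. ∎

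**Proof of Theorem 3.** If $L\ge2\bar L$, apply Lemma 4. Otherwise let $p=2\bar L-L$ and $n=\lfloor\bar L/p\rfloor$. Cut the target into $p$ consecutive pieces, each of depth at least $n$. Assign $2m-1$ frozen layers to a piece of depth $m$. This uses $2\bar L-p=L$ layers in total. Since
$$R\ge\frac{Dn}{2n-1}\ge\frac{Dm}{2m-1},$$
Lemma 4 represents each piece exactly on its bounded set of inputs. Composing the pieces proves the theorem. ∎

## C Proof of the Lower Bound

Fix an open ball $\Omega\subseteq\mathcal X$. After a translation, absorbed in the first biases, it is centered at $0$.

Deleting the ReLUs from the target gives affine maps
$$\bar z_0(x)=x,\qquad\bar z_i(x)=\bar W_i\bar z_{i-1}(x)+\bar b_i.$$
They have coordinates $\bar z_{ij}$ and linear parts $\bar A_i=\bar W_i\cdots\bar W_1$. Define $z_l$, $z_{ln}$ and $A_l$ in the same way for the adapted model, whose weights we denote by $V_l=W_l+\Delta W_l$. We put $A_0=\bar A_0=I$.

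### C.1 An Open Set of Hard Targets

Let $\mathcal U$ be the set of targets satisfying the following conditions. Here "all others" refers to the remaining coordinates of $\bar z_1,\dots,\bar z_{\bar L}$.

- **(U1)** Each $\bar W_i$ is non-singular and has positive entries.
- **(U2)** For each $i\in[\bar L]$ and $j$, some point of $\Omega$ has $\bar z_{ij}=0$ and all others positive.
- **(U3)** For each $i\in[\bar L-1]$ and $j,j'$, some point of $\Omega$ has $\bar z_{ij}=\bar z_{i+1,j'}=0$ and all others positive.

**Lemma 5.** *For $D\ge7$, the set $\mathcal U$ is open and nonempty.*

*Proof.* Condition (U1) is open. Under it, each $\bar z_{ij}$ has a nonzero gradient, and the gradients of $\bar z_{ij}$ and $\bar z_{i+1,j'}$ are independent. The points in (U2) and (U3) can therefore be moved continuously with the parameters, so $\mathcal U$ is open.

For an example, index coordinates modulo $D$ and define $Ne_m=e_m+e_{m+1}+e_{m+3}$. For small $\delta>0$, put
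$$\bar W_i=W:=\frac{2\,\mathbf 1\mathbf 1^\top-N}{2D-3},\qquad \bar b_i=-\delta^i\mathbf 1.$$
Then $W$ has positive entries and $W\mathbf 1=\mathbf 1$. Its other eigenvalues are $-(1+\omega+\omega^3)/(2D-3)$ for $D$-th roots of unity $\omega\neq1$. Three unit complex numbers sum to zero only if they form an equilateral triangle, and here that would force $\omega^3=1$, a contradiction. So (U1) holds.

Fix $j,j'$. Choose distinct $m,m'\in\{j',j'-1,j'-3\}\setminus\{j\}$. The differences $\pm1,\pm2,\pm3$ are distinct modulo $D$, so $N(e_m+e_{m'})$ has its unique maximum at $j'$. For small $\eta>0$ and a suitable $\theta>0$, the vectors
$$u=\theta\big(e_m+e_{m'}+\eta(\mathbf 1-e_j)\big),\qquad y=Wu-\mathbf 1$$
are therefore nonnegative. Moreover, $u$ vanishes only at $j$, and $y$ only at $j'$.

At the point $x$ with $\bar z_i(x)=\delta^{i+1}u$, we have
$$\bar z_k=\begin{cases}\delta^{i+1}W^{k-i}u+(\delta^{k+1}+\dots+\delta^i)\mathbf 1,&k<i,\\ \delta^{i+1}y,&k=i+1,\\ \delta^{i+1}W^{k-i-1}y-(\delta^{i+2}+\dots+\delta^k)\mathbf 1,&k>i+1.\end{cases}$$
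For small $\delta$, the first and third expressions are positive and $x=\bar z_0\in\Omega$. This proves (U3). Using $2u$ in place of $u$ makes $y$ strictly positive and proves (U2). There are finitely many cases, so one $\delta$ serves for all. ∎

### C.2 Locating the Target's Neurons

**Lemma 6.** *Let the target lie in $\mathcal U$, and let $f=\bar f$ on $\Omega$. Then all $V_l$ are non-singular. For every $0\le i\le\bar L$ and $j\in[D]$, there are a layer $l=\ell(i,j)$, an index $n=n(i,j)$ and a number $\lambda_{ij}>0$ such that*
$$e_n^\top A_l=\lambda_{ij}\,e_j^\top\bar A_i,\qquad A_l^{-1}e_n=\lambda_{ij}^{-1}\bar A_i^{-1}e_j.\tag{5}$$
*Moreover, $\ell(0,j)=0$, $\ell(\bar L,j)=L$, and $\ell(i,j)<\ell(i+1,j')$ for all $i<\bar L$ and all $j,j'$.*

We call the neuron $(\ell(i,j),n(i,j))$ the *host* of $(i,j)$.

*Proof.* **The Active Region.** Let $\mathcal P$ be the set of points of $\Omega$ where all $z_{ln}$ with $l\ge1$ are positive. Define $\bar{\mathcal P}$ likewise for the target. By induction over layers, these are exactly the points at which all true preactivations are positive.

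Off finitely many hyperplanes, the Jacobian of $f$ is $C_LV_L\cdots C_1V_1$, where the diagonal $0/1$ matrix $C_l$ marks the positive preactivations. It is invertible exactly when every $V_l$ is non-singular and $x\in\mathcal P$. The same reasoning applies to $\bar f$, and $\bar{\mathcal P}\neq\emptyset$ by (U2).

Hence all $V_l$ are non-singular, and $\mathcal P$ and $\bar{\mathcal P}$ agree off finitely many hyperplanes. Both sets are open and convex, so they are equal. Comparing Jacobians on $\mathcal P$ gives $A_L=\bar A_{\bar L}$.

At a point $x\in\Omega\cap\partial\mathcal P$, all $z_{ln}(x)$ with $l\ge1$ are nonnegative, and at least one vanishes. We use the following observation twice.

> $(\ast)$ Let $l\ge1$ be the first layer with a coordinate vanishing at $x$, and let $z_{ln}(x)=0$. Near $x$, on the side $z_{ln}<0$, the derivative of $f$ along $A_l^{-1}e_n$ is zero.

Indeed, all earlier layers are active near $x$. Moving in this direction therefore changes only the $n$-th preactivation of layer $l$, which the ReLU clips.

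**Existence of Hosts.** Let $i\ge1$, and take $x$ as in (U2). Move it slightly within the hyperplane $\{\bar z_{ij}=0\}$ so that every $z_{ln}$ vanishing at $x$ vanishes on the whole hyperplane. Each $z_{ln}$ is nonconstant and positive on $\mathcal P$. So the coordinates vanishing at $x$ are exactly the positive multiples of $\bar z_{ij}$.

Let $l=\ell(i,j)\ge1$ be the first layer containing one of them, say $z_{ln}=\lambda_{ij}\bar z_{ij}$. This gives the first identity in (5).

Near $x$ on the negative side, only target neuron $(i,j)$ is off. The Jacobian of $\bar f$ there is
$$\bar A_{\bar L}\bar A_i^{-1}(I-e_je_j^\top)\bar A_i,$$
whose kernel is spanned by $\bar A_i^{-1}e_j$. By $(\ast)$, $A_l^{-1}e_n$ is a multiple of this vector. Pairing with the first identity shows that the multiple is $\lambda_{ij}^{-1}$.

**Order of Hosts.** Take $x$ as in (U3). Write $u=\bar z_{ij}$, $v=\bar z_{i+1,j'}$ and $w=(\bar W_{i+1})_{j'j}>0$. Near $x$, all other target neurons are active, and the true preactivation of $(i+1,j')$ is $v-w\min(u,0)$. So near $x$ the kernel of the Jacobian of $\bar f$ is spanned by

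- $a=\bar A_i^{-1}e_j$ on $\mathcal O=\{u<0,\ v>wu\}$;
- $a'=\bar A_{i+1}^{-1}e_{j'}$ on $\mathcal O'=\{u>0,\ v<0\}$.

These vectors are not parallel, because $\bar A_{i+1}a=\bar W_{i+1}e_j$ has no zero entry.

Let $(l,n)$ be any neuron as in $(\ast)$. The function $z_{ln}$ vanishes at $x$ and is positive on $\{u>0,v>0\}$ near $x$. Hence $z_{ln}=pu+qv$ with $p,q\ge0$.

Suppose $q>0$. Then $\{z_{ln}<0\}$ meets $\mathcal O'$ arbitrarily near $x$. It also meets $\mathcal O$, at points with $(u,v)=-\varepsilon(1,w/2)$. By $(\ast)$, the vector $A_l^{-1}e_n$ is parallel to both $a$ and $a'$, a contradiction.

Thus every coordinate of layer $l$ that vanishes at $x$ is a positive multiple of $u$. Both hosts vanish at $x$, so $\ell(i,j)=l<\ell(i+1,j')$.

Finally, give $(0,j)$ the host $(0,j)$, and replace the host of $(\bar L,j)$ by $(L,j)$, both with scale $1$. This preserves the order. It also preserves (5), because $A_L=\bar A_{\bar L}$. ∎

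### C.3 Rescaling Saves Little Rank

**Lemma 7.** *Fix $F\in\mathbb R^{mD\times mD}$. For almost every tuple $(Y_1,\dots,Y_m)$ of real $D\times D$ matrices, all non-singular diagonal matrices $\Lambda_0,\dots,\Lambda_m$ satisfy*
$$\operatorname{rank}\Big(\operatorname{diag}\big(\Lambda_iY_i\Lambda_{i-1}^{-1}\big)_{i=1}^m-F\Big)\ge m(D-\sqrt{2D}).$$

*Proof.* Let $\kappa=\lfloor m\sqrt{2D}\rfloor+1$. We may assume $\kappa\le mD$. Over $\mathbb C$, consider the algebraic set
$$Z=\{(X_1,\dots,X_m,t):\ \operatorname{corank}(\operatorname{diag}(X_i)-tF)\ge\kappa\},$$
and let $Z_t$ be its slice at a fixed $t$.

The square matrices of corank at least $\kappa_i$ have codimension $\kappa_i^2$. Therefore
$$\operatorname{codim}Z_0\ge\min_{\sum\kappa_i=\kappa}\sum_i\kappa_i^2\ge\frac{\kappa^2}m>2mD\ge(m+1)D.$$

The set $Z$ is a cone, so each of its irreducible components contains the origin and meets the hyperplane $t=0$. A nonempty hyperplane section of an irreducible variety loses at most one dimension. Hence $\dim Z\le\dim Z_0+1$. Also $Z\cap\{t\ne0\}\cong Z_1\times\mathbb C^*$. It follows that
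$$\dim Z_1\le\dim Z_0<mD^2-(m+1)D.$$

Every tuple violating the lemma lies in the image of $Z_1\times(\mathbb C^*)^{(m+1)D}$ under $(X,\Lambda)\mapsto(\Lambda_i^{-1}X_i\Lambda_{i-1})_i$. The Zariski closure of this image has dimension less than $mD^2$, so a nonzero polynomial vanishes on it. The real zeros of that polynomial have measure zero. ∎

### C.4 Proof of Theorem 4

Let $f=\bar f$ with the target in $\mathcal U$, and take hosts as in Lemma 6. They are distinct: those of different target layers lie in different frozen layers, and those of one target layer have independent rows by (5). Put $\ell_i^-=\min_j\ell(i,j)$ and $\ell_i^+=\max_j\ell(i,j)$.

We claim that, outside a null set of targets, all $0\le a<b\le\bar L$ satisfy
$$\rho:=\sum_{\ell_a^-<l\le\ell_b^+}\operatorname{rank}\Delta W_l\ \ge\ (b-a)(D-\sqrt{2D}).\tag{6}$$

**Transfer Matrices.** Index a block matrix $\mathcal T$ by the layers $\ell_a^-,\dots,\ell_b^+$. Let its $(l,k)$ block be $V_l\cdots V_{k+1}=A_lA_k^{-1}$ for $l\ge k$, and zero otherwise. Its inverse is block bidiagonal, with $I$ on the diagonal and $-V_l$ below it. Define $\mathcal T_0$ in the same way from products of the frozen weights.

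Invertible matrices satisfy $\operatorname{rank}(X-Y)=\operatorname{rank}(X^{-1}-Y^{-1})$. Hence $\operatorname{rank}(\mathcal T-\mathcal T_0)=\rho$.

Let $H$ and $H_0$ be the principal submatrices of $\mathcal T$ and $\mathcal T_0$ on the hosts of target layers $a,\dots,b$. Both are unit triangular when ordered by frozen layer. They are therefore invertible, and $\operatorname{rank}(H_0^{-1}-H^{-1})\le\rho$.

Now order the hosts by $(i,j)$, and put $\Lambda_i=\operatorname{diag}(\lambda_{ij})_j$. By (5) and the order of the hosts, the $(i,k)$ block of $H$ is $\Lambda_i\bar A_i\bar A_k^{-1}\Lambda_k^{-1}$ for $i>k$, and zero for $i<k$. For $i=k$ it is $I$, since each off-diagonal entry vanishes either by (5) or by the triangularity of $\mathcal T$.

Thus the only nonzero blocks of $I-H^{-1}$ are $\Lambda_i\bar W_i\Lambda_{i-1}^{-1}$, in positions $(i,i-1)$. Delete the first block row and the last block column of $(I-H^{-1})-(I-H_0^{-1})$. This gives
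$$\operatorname{rank}\Big(\operatorname{diag}\big(\Lambda_i\bar W_i\Lambda_{i-1}^{-1}\big)_{i=a+1}^b-F\Big)\le\rho,$$
where $F$ depends only on the frozen weights, on $a$ and $b$, and on the positions of the hosts. A fixed frozen model yields finitely many such $F$. Applying Lemma 7 to each proves (6).

**Total Rank.** Taking $a=0$ and $b=\bar L$ in (6) gives the first inequality of the theorem.

**Maximum Rank.** Call $i$ *unsplit* if $\ell_i^-=\ell_i^+$. Both $0$ and $\bar L$ are unsplit. For consecutive unsplit indices $a<b$, put $m=b-a$ and $e=\ell_b^+-\ell_a^-$.

Each of the $m-1$ target layers strictly between $a$ and $b$ occupies at least two frozen layers, and different target layers occupy disjoint ranges. So $e\ge2m-1$, which implies $e/m\in\mathbb M$.

Over all consecutive pairs, the numbers $m$ sum to $\bar L$ and the numbers $e$ sum to $L$. Some pair therefore has $e/m\le L/\bar L$, and hence $e/m\le M_*$. For this pair, (6) gives
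$$\max_l\operatorname{rank}\Delta W_l\ge\frac me\,(D-\sqrt{2D})\ge\frac{D-\sqrt{2D}}{M_*}.\qquad∎$$

## D Proof of Theorem 6

**Model Partition.** Cut the target into $g$ consecutive groups of at most $k$ layers. To a group of $k'$ layers, assign at least $1+\lfloor(L-\bar L)/g\rfloor$ adapted layers, followed by $k'-1$ layers with zero adapters. This is possible because $L-\bar L+g$ layers are available for adaptation. It suffices to show that these layers map $Jh$ to $J$ times the group's output, for $h$ in any bounded set.

Number the group's target layers $1,\dots,k'$. Layer 1 is computed in the last adapted layer, and the others in the layers that follow. Layer $t$ uses the first $n_t=\bar D(4\bar D)^{k'-t}$ neurons, divided into $\bar D$ consecutive cells of equal size. For $t<k'$, each cell has size $4n_{t+1}$.

We will choose nonnegative matrices $E_t\in\mathbb R^{D\times\bar D}$ whose $j$-th column is supported on the $j$-th cell. Each row of such a matrix has at most one nonzero entry, so
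$$\mathrm{ReLU}(E_ty)=E_t\,\mathrm{ReLU}(y).\tag{7}$$

**The Good Event.** For $t<k'$, let $W$ be the frozen weight of the layer that computes target layer $t+1$, and put $n=n_{t+1}$. For each cell of layer $t$, consider the $n\times4n$ submatrix of $W$ on the first $n$ rows and the columns of that cell. We require its columns to generate $\mathbb R^n$ as a convex cone.

This fails only if the columns lie in a closed half-space through the origin. By Wendel's (1962) theorem, $N$ independent standard Gaussian vectors in $\mathbb R^n$ do so with probability $2^{1-N}\sum_{i<n}\binom{N-1}{i}$. For $N=4n$, Hoeffding's inequality bounds this by
$$\exp\!\big(-2(n+\tfrac12)^2/(4n-1)\big)\le e^{-n/2}\le e^{-\bar D/2}.$$
There are at most $\bar L\bar D$ such submatrices, so a union bound gives the stated probability. The event does not depend on the target.

**Choosing the Scales.** Put $E_{k'}=J$ and work backwards. On the good event, we can choose $E_t$ column by column so that $WE_t$ and $E_{t+1}\bar W_{t+1}$ agree in their first $n_{t+1}$ rows. Give those neurons the corresponding entries of $E_{t+1}\bar b_{t+1}$ as biases. Switch off the other neurons with large negative biases. By (7), the layer maps $E_th_t$ to $E_{t+1}h_{t+1}$.

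**Choosing the Adapters.** Let $F$ be the product of the frozen weights in the group's adapted layers. These weights are almost surely non-singular, and their rank budgets sum to at least $\bar D$. Lemma 1 turns the product into
$$F+(E_1\bar W_1-FJ)J^\top .$$
Keep all but the last of these layers active by large biases. Choose the last bias so that the preactivation on input $Jh$ is $E_1(\bar W_1h+\bar b_1)$. By (7), the output is $E_1h_1$. The group therefore outputs $E_{k'}h_{k'}=Jh_{k'}$, which proves (a).

**Lower Bound.** On an open subset of $\mathcal X$, the target has Jacobian $\bar W_{\bar L}\cdots\bar W_1$. At almost every point of this subset, the Jacobian of $x\mapsto J^\top f(Jx)$ is $J^\top C_LV_L\cdots C_1V_1J$ for some diagonal $0/1$ matrices $C_l$. Replacing each $V_l$ by $W_l$, one at a time, gives
$$\operatorname{rank}\big(\bar W_{\bar L}\cdots\bar W_1-J^\top C_LW_L\cdots C_1W_1J\big)\le\sum_l\operatorname{rank}\Delta W_l.$$
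There are finitely many choices of $(C_l)$. For each, the determinant of the matrix on the left is a nonzero polynomial in the target weights. So for almost every target the left side equals $\bar D$, which proves (b). ∎
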